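# The Price of PCA Whitening: Fourth-Root and Cube-Root Rates for MVG-CRPS Training

Claude

*Autonomous unpublished manuscript*

## Abstract

MVG-CRPS scores a multivariate Gaussian forecast by applying the continuous ranked probability score (CRPS) along the forecast's own principal axes. It is strictly proper and has a closed form. We ask how much data is needed to learn a Gaussian distribution with this loss. For $n$ independent observations from a well-conditioned Gaussian in dimension $N$, we prove that the worst-case normalized error of the minimizer is of exact order $(N/n)^{1/4}$, whereas the log-score gives $(N/n)^{1/2}$. For evenly spread eigenvalues, and for a first-order moving average, the error is of exact order $(N/n)^{1/3}$ throughout $N\le n\le N^4$. For every well-conditioned covariance with distinct eigenvalues, the large-sample efficiency is $O(1/N)$. The cause is that the forecast chooses the axes along which it is scored, and training uses this freedom to fit noise. Symmetric whitening with a determinant weight keeps strict propriety and the closed form, and it restores the square-root rate.

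## 1 Introduction

Probabilistic forecasting models are usually fitted by minimizing the average value of a scoring rule. Strict propriety ensures that the true distribution minimizes the expected score (Gneiting & Raftery, 2007). It does not say how close the minimizer of the training score will be. For a correctly specified Gaussian model, one expects a change of scoring rule to cost only a constant factor in sample size.

Zheng & Sun (2024) proposed MVG-CRPS as a robust replacement for the Gaussian log-score. It rotates the forecast error into the eigenbasis of the predicted covariance, as in PCA whitening, and adds up the univariate CRPS values. They prove strict propriety by a majorization argument and report good results for neural forecasters. Their score has an unusual feature. Two nearly equal covariance matrices can have very different eigenvectors, so two nearly equal forecasts can be scored along very different directions.

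We ask what this feature costs in data, and we find that it changes the rate of convergence. Our contributions are:

- We determine the worst-case error of MVG-CRPS training up to constants, jointly in dimension and sample size. Accuracy $\varepsilon$ requires of order $N/\varepsilon^4$ observations, against $N/\varepsilon^2$ for the log-score.
- We give matching upper and lower bounds for evenly spread spectra, for moving-average covariances, and for all simple spectra in large samples. The same rates hold for the excess MVG-CRPS on test data.
- We give a strictly proper closed-form variant, also built from $N$ univariate CRPS terms, that attains the rate of the log-score.

## 2 Related Work

### 2.1 Scoring Rules as Loss Functions

Minimum CRPS estimation was introduced for univariate forecasts by Gneiting et al. (2005). Multivariate options include the energy score (Gneiting & Raftery, 2007), the conditional CRPS (Roordink & Hess, 2023), and scores built by aggregation and transformation (Pic et al., 2024).

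In fixed dimension and under regularity conditions, minimum-score estimators are asymptotically normal at rate $n^{-1/2}$ (Dawid et al., 2016). For MVG-CRPS these conditions degenerate as eigenvalues approach one another, and in high dimension a bounded spectrum always has close eigenvalues. Kunkel et al. (2026) obtain minimax rates for distributional regression evaluated by Fourier scores. They study the best estimator under a given score. We study the estimator that the score itself produces.

### 2.2 Principal Axes and Slow Rates

Minimizing MVG-CRPS is related to projection-pursuit PCA (Li & Chen, 1985). The limit laws and influence functions of those estimators, for fixed dimension and distinct eigenvalues, involve reciprocal eigengaps (Cui et al., 2003; Croux & Ruiz-Gazen, 2005). Our large-sample formula is a nonasymptotic counterpart of this known effect. The fourth-root and cube-root rates arise where such expansions fail. For sample-covariance methods, Paindaveine et al. (2020) study shrinking eigengaps, with critical size $n^{-1/2}$.

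The closest precedent for our lower bounds is due to Lecué & Mendelson (2010). They show that when a learning problem has several risk minimizers, a small perturbation of the target forces an excess risk of order $n^{-1/2}$. Here the model is correct and the optimal forecast is unique, but the many eigenbases of a spherical covariance play a similar role. We obtain two-sided bounds with sharp dependence on the dimension and the spectrum.

Our proof locates the minimizer by comparing localized suprema, an idea of Chatterjee (2014) and van de Geer & Wainwright (2017). We localize by a quadratic offset, as in Liang et al. (2015).

## 3 Our Analysis

### 3.1 Minimum-Score Estimation

Let $Z$ be standard Gaussian, with CDF $\Phi$ and density $\varphi$. The CRPS of $\mathcal N(0,s^2)$ at $x$ is

$$\ell(s,x)=\mathbb E|x-sZ|-s/\sqrt\pi,\qquad s\ge0 .$$

For $s>0$,

$$\partial_x\ell=2\Phi(x/s)-1,\qquad \partial_s\ell=2\varphi(x/s)-1/\sqrt\pi. \tag{1}$$

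In particular, $\ell$ is 1-Lipschitz in each argument.

We describe a forecast by $\theta=(U,m,s)$, where $U$ is orthogonal with columns $u_i$, $m\in\mathbb R^N$ and $s\in[0,\infty)^N$. Its mean is $\mu_\theta=Um$ and its covariance is $\Sigma_\theta=U\operatorname{diag}(s_i^2)U^\top$. Its MVG-CRPS is

$$\mathcal L_\theta(z)=\sum_{i=1}^N\ell(s_i,\,u_i^\top z-m_i).$$

Including $U$ in the parameter settles the choice of axes at repeated eigenvalues. Parameters with distinct $s_i$ are dense, so every other convention gives the same infimum of the training loss.

Let $z_1,\dots,z_n$ be independent draws from $P=\mathcal N(\mu,\Sigma)$. Write $Pf$ for an expectation and $P_nf$ for a sample average. Let $\hat\theta$ be any measurable minimizer of $P_n\mathcal L_\theta$. We study the risk

$$R_n(\Sigma)=\frac1N\,\mathbb E\,D(\hat\theta),\qquad D(\theta)=\|\mu_\theta-\mu\|^2+\|\Sigma_\theta-\Sigma\|_F^2,$$

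and the excess test score $\mathcal E(\theta)=P\mathcal L_\theta-\min_{\theta'}P\mathcal L_{\theta'}$.

Fix $\kappa\ge2$. We assume that $\Sigma$ belongs to the class $\mathcal C_\kappa$ of covariance matrices with eigenvalues $\kappa\ge\lambda_1\ge\dots\ge\lambda_N\ge1/\kappa$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $N$ and $n$. The log-score is minimized by the sample mean and covariance, whose risk is $\asymp N/n$ on $\mathcal C_\kappa$ for $n>N$.

### 3.2 MVG-CRPS as Loss Function for Covariance Estimation

We begin with a heuristic. Suppose that $k$ eigenvalues are spread over an interval of length $r$. Rotating their eigenvectors raises the expected score by about $r^2$ per direction. The sampling noise in the training score also depends on the rotation, and this dependence does not vanish as $r\to0$. The best rotation gains about $\sqrt{k/n}$ per direction. Noise therefore selects the axes whenever

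$$r^2\lesssim\sqrt{k/n}.$$

Taking $k=N$ suggests the error $r=(N/n)^{1/4}$. Eigenvalues spread evenly over a fixed interval have $r\asymp k/N$, which suggests $r=(N/n)^{1/3}$.

Both predictions are correct (Appendix A). For $N\ge2$ and $n\ge\max\{N,n_0\}$, with $n_0$ a constant,

$$\sup_{\Sigma\in\mathcal C_\kappa}R_n(\Sigma)\asymp\sqrt{N/n}. \tag{2}$$

If the eigenvalues are evenly spread over an interval of length $\delta\ge\sqrt{N/n}$, then

$$R_n(\Sigma)\asymp\min\Big\{\delta^2,\ \Big(\frac{N}{n\delta}\Big)^{2/3},\ \frac{N^2}{n\delta^2}\Big\}. \tag{3}$$

In the heuristic, the three terms correspond to mixing all the axes, mixing groups of neighboring axes, and slightly perturbing each axis. The mean contributes only $O(N/n)$, so the additional error lies in the covariance.

### 3.3 A Variant with the Square-Root Rate

Symmetric, or ZCA, whitening (Kessy et al., 2018) depends smoothly on the covariance. For a forecast $\mathcal N(\mu',\Sigma')$ with $\Sigma'$ positive definite, define

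$$\mathcal Z_{\mu',\Sigma'}(z)=(\det\Sigma')^{1/(2N)}\sum_{i=1}^N\operatorname{CRPS}\Big(\Phi,\big[\Sigma'^{-1/2}(z-\mu')\big]_i\Big). \tag{4}$$

The weight is in the spirit of the determinant-based criteria of Dawid & Sebastiani (1999). Like MVG-CRPS, this score needs one eigendecomposition, grows linearly in the forecast error, and does not depend on the order of the coordinates. It gives up invariance under general rotations. It is strictly proper for Gaussian distributions, and its minimizer over bounded means and covariances in $\mathcal C_\kappa$ has risk $O(N/n)$ (Appendix B).

## 4 Examples

### 4.1 Toy Example

Take two variables with unit variances and correlation $\varrho\in[n^{-1/2},1/2]$. Eq. (3) becomes

$$R_n\asymp\min\{\varrho^2,\ 1/(n\varrho^2)\}.$$

At $\varrho=n^{-1/4}$, the sample correlation has vanishing relative error. The covariance fitted by MVG-CRPS has an error as large as the correlation itself.

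### 4.2 Quantitative Comparison

Table 1 collects consequences of Theorem A.1. The moving-average row is a basic model for forecast errors over a horizon of $N$ steps.

**Table 1.** Order of the root risk $\sqrt{R_n}$.

| Covariance | Log-score | MVG-CRPS |
|---|---|---|
| Worst case in $\mathcal C_\kappa$ | $(N/n)^{1/2}$ | $(N/n)^{1/4}$ |
| Evenly spread, $\delta\asymp1$, $n\le N^4$ | $(N/n)^{1/2}$ | $(N/n)^{1/3}$ |
| Evenly spread, $\delta\asymp1$, $n\ge N^4$ | $(N/n)^{1/2}$ | $N/n^{1/2}$ |
| First-order moving average, $n\le N^4$ | $(N/n)^{1/2}$ | $(N/n)^{1/3}$ |

The ranking is the same when both fits are evaluated by MVG-CRPS on new data. By Lemma A.2, the log-score fit has expected excess score $O(N/n)$ per dimension. For the MVG-CRPS fit, that quantity has the order of the square of the last column.

## 5 Conclusion

Letting a forecast choose its own scoring axes preserves strict propriety but halves the worst-case exponent of convergence. The effect appears with clean Gaussian data and ordinary spectra, and a change of whitening removes it.

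Our results concern global minimizers, independent observations and unrestricted covariance matrices. Low-rank output layers, early stopping and contaminated data may change the comparison, so the results do not contradict the experiments of Zheng & Sun (2024). We leave open a two-sided risk formula for arbitrary spectra at all sample sizes, and whether the lower bounds hold at every stationary point of the training loss.

## Impact Statement

This work is theoretical. It may inform the choice of loss in applications that rely on estimated correlations.

# Appendix

**Contents.** A: Convergence Rates of MVG-CRPS. B: Properties of the ZCA Variant.

## A Convergence Rates of MVG-CRPS

**Theorem A.1.** *Let $N\ge2$, $n\ge\max\{N,n_0\}$ and $\Sigma\in\mathcal C_\kappa$. Put $\Delta_i=\lambda_i-\lambda_{i+1}$.*

*(a) The worst-case risk satisfies Eq. (2).*

*(b) If $\delta=\lambda_1-\lambda_N\ge\sqrt{N/n}$ and $\Delta_i\ge\delta/(KN)$ for all $i$, then Eq. (3) holds.*

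*(c) Let $\Sigma$ be tridiagonal, with unit diagonal and adjacent entries $\varrho\in(0,1/2)$. If $n\le N^4$, then $R_n(\Sigma)\asymp(N/n)^{2/3}$.*

*(d) If all $\Delta_i>0$ and $n\ge\max_i\Delta_i^{-4}$, then*

$$R_n(\Sigma)\asymp\frac1{nN}\sum_{i<N}\Delta_i^{-2}\gtrsim\frac{N^2}{n}.$$

*The same statements hold for $\mathbb E\,\mathcal E(\hat\theta)/N$. In all cases $\mathbb E\|\mu_{\hat\theta}-\mu\|^2/N\lesssim N/n$. The constants, including $n_0$, depend only on $\kappa$, on $K$ in (b), and on $\varrho$ in (c).*

We use symmetrization and the following standard facts. For (F4) to (F6), see Vershynin (2018, Chapters 4, 7 and 8).

- **(F1) Hoffman–Wielandt.** The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.
- **(F2) Sudakov–Fernique** (Adler & Taylor, 2007, Theorem 2.2.3). If bounded Gaussian processes $X,Y$ have the same mean function and $\mathbb E(X_\alpha-X_{\alpha'})^2\le\mathbb E(Y_\alpha-Y_{\alpha'})^2$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
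- **(F3) Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). For independent uniform signs $\epsilon_t$ and 1-Lipschitz $\phi_t$ vanishing at zero, $\mathbb E\sup_x|\sum_t\epsilon_t\phi_t(x_t)|\le2\mathbb E\sup_x|\sum_t\epsilon_tx_t|$ over any bounded subset of $\mathbb R^n$.
- **(F4)** An $n\times N$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt N+x$ with probability at most $2e^{-x^2/2}$.
- **(F5)** There is a set of at most $9^k$ unit vectors such that $\|G\|_{\rm op}\le2\max_{a,b}a^\top Gb$ over this set, for every $k\times k$ matrix $G$. For symmetric $G$, also $\|G\|_{\rm op}\le2\max_a|a^\top Ga|$.
- **(F6)** The largest discrepancy $\chi$ between $P_n$ and $P$ on half-spaces of $\mathbb R^N$ satisfies $\mathbb E\chi\lesssim\sqrt{N/n}$. Bounded differences give $\operatorname{Var}\chi\le1/n$, so $\mathbb E\chi^2\lesssim N/n$.

After translating and rotating, we may assume $\mu=0$ and $\Sigma=\operatorname{diag}(\lambda_i)$. Put $\sigma_i=\sqrt{\lambda_i}$ and $\theta_0=(I,0,\sigma)$. Let $u_{ij}$ be the $j$th coordinate of $u_i$, and let

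$$\Theta=\{\theta:\ |m_i|\le B,\ s_i\le B\text{ for all }i\},\qquad B=27\kappa .$$

### A.1 Expected Score

The first lemma is a quantitative form of the propriety theorem of Zheng & Sun (2024).

**Lemma A.2.** *We have $\mathcal E(\theta)=P\mathcal L_\theta-\pi^{-1/2}\operatorname{tr}\Sigma^{1/2}$. For all $\theta$, $\mathcal E(\theta)\lesssim D(\theta)$. On $\Theta$, $\mathcal E(\theta)\gtrsim D(\theta)$. The last bound holds for any value of $B$, with a constant depending on $\kappa$ and $B$.*

*Proof.* Put $d_i=\sum_ju_{ij}^2\lambda_j$ and $\tau_i^2=s_i^2+d_i$. Applying $\Sigma_\theta-\Sigma$ to each $u_i$ gives

$$D(\theta)=\|m\|^2+\sum_{i,j}u_{ij}^2(\lambda_j-s_i^2)^2=\sum_i\Big[m_i^2+(s_i^2-d_i)^2+\sum_ju_{ij}^2(\lambda_j-d_i)^2\Big]. \tag{5}$$

The $i$th term of $P\mathcal L_\theta$ is $\mathbb E|m_i+\tau_iZ|-s_i/\sqrt\pi$. Since $\sum_iu_{ij}^2=1$, the difference $P\mathcal L_\theta-\pi^{-1/2}\operatorname{tr}\Sigma^{1/2}$ equals

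$$\sum_i\Big[\big(\mathbb E|m_i+\tau_iZ|-\mathbb E|\tau_iZ|\big)+\frac{(s_i-\sqrt{d_i})^2}{\sqrt\pi(\sqrt2\tau_i+s_i+\sqrt{d_i})}+\frac{\sqrt{d_i}-\sum_ju_{ij}^2\sqrt{\lambda_j}}{\sqrt\pi}\Big]. \tag{6}$$

All three terms are nonnegative and vanish at $\theta_0$, so this sum is $\mathcal E(\theta)$. We compare them with the three terms on the right of Eq. (5).

The first is even in $m_i$, vanishes at zero, and has second derivative $2\varphi(m_i/\tau_i)/\tau_i$. Hence it is $\lesssim m_i^2$ everywhere and $\gtrsim m_i^2$ on $\Theta$. The second compares with $(s_i^2-d_i)^2$ in the same two senses, because $d_i\in[1/\kappa,\kappa]$. The third is a Jensen gap for the square root, whose second derivative is bounded between negative constants on $[1/\kappa,\kappa]$. It is therefore $\asymp\sum_ju_{ij}^2(\lambda_j-d_i)^2$. ∎

### A.2 Reduction to a Penalized Supremum

Let $\omega^2=\|P_nzz^\top\|_{\rm op}$. For a fixed unit vector $u$, any pair $(m,s)$ with training loss no larger than that of $(0,0)$ satisfies

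$$\ell(s,m)\le P_n\ell(s,u^\top z-m)+P_n|u^\top z|\le2\omega .$$

Since $\ell(s,m)\ge\max\{(\sqrt2-1)s/\sqrt\pi,\ |m|-s/\sqrt\pi\}$, this forces $s,|m|\le9\omega$. So $\hat\theta$ exists, and it lies in $\Theta$ when $\omega\le3\sqrt\kappa$.

Let $\tilde\theta$ be a minimizer over $\Theta$ that equals $\hat\theta$ on this event. Off the event, $D$ and $\mathcal E$ are $\lesssim N\omega^4$ at both estimators. By (F4) and Cauchy–Schwarz, $\mathbb E[\omega^4\mathbf 1\{\omega>3\sqrt\kappa\}]\lesssim e^{-n/4}$. Every rate in Theorem A.1 is $\gtrsim1/n$. For large $n_0$, it therefore suffices to prove the theorem for $\tilde\theta$.

For $\beta>0$, define

$$M(\beta)=\mathbb E\sup_{\theta\in\Theta}\big[(P-P_n)\mathcal L_\theta-\beta\,\mathcal E(\theta)\big].$$

At $\beta=1$ the supremum is attained at $\tilde\theta$, and

$$M(1)=\mathbb E\big[P_n\mathcal L_{\theta_0}-P_n\mathcal L_{\tilde\theta}\big]\ge0 .$$

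Evaluating the supremum at $\tilde\theta$ for other $\beta$ gives $M(\beta)\ge M(1)-(\beta-1)\mathbb E\,\mathcal E(\tilde\theta)$. Consequently, for $\beta>1$,

$$\frac{M(1)-M(\beta)}{\beta}\le\mathbb E\,\mathcal E(\tilde\theta)\le2M(1/2). \tag{7}$$

The main task is now to bound $M(\beta)$ from above and $M(1)$ from below.

### A.3 Upper Bounds

For $\alpha=(v,m,s)\in\mathbb R^N\times\mathbb R\times[0,\infty)$, write $\ell_\alpha(z)=\ell(s,v^\top z-m)$.

**Lemma A.3.** *There is a centered random vector $\xi\in\mathbb R^{N+2}$ with $\mathbb E\xi_j^2\lesssim1/n$ such that, for every compact set of triples $\alpha$ and every continuous $h$,*

$$\mathbb E\sup_\alpha[(P-P_n)\ell_\alpha-h(\alpha)]\le\mathbb E\sup_\alpha[\xi^\top\alpha-h(\alpha)].$$

*Proof.* Symmetrize, assigning $h/2$ to each of the two samples. The left side is then at most $\mathbb E\sup_\alpha[\frac2n\sum_t\epsilon_t\ell_\alpha(z_t)-h(\alpha)]$. By Jensen's inequality, we may replace $\epsilon_t$ by $\sqrt{\pi/2}\,\zeta_t$, with $\zeta_t$ standard Gaussian. By Eq. (1),

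$$|\ell_\alpha(z)-\ell_{\alpha'}(z)|^2\le3\big[((v-v')^\top z)^2+(m-m')^2+(s-s')^2\big].$$

Apply (F2) conditionally on the data, with $\xi=\frac{\sqrt{6\pi}}n\sum_t(\zeta_tz_t,\zeta_t',\zeta_t'')$, where all multipliers are independent standard Gaussians. ∎

**Lemma A.4.** *For every $\beta>0$,*

$$M(\beta)\lesssim\frac N{n\beta}+\sum_{i=1}^N\psi_i(\beta),\qquad\psi_i(\beta)=\inf_{\rho>0}\Big\{\rho+\frac1n\sum_{j\ne i}\frac1{\rho+\beta(\lambda_i-\lambda_j)^2}\Big\}.$$

*Proof.* The score is unchanged if we permute the triples $(u_i,m_i,s_i)$ or reverse the sign of a pair $(u_i,m_i)$. We may thus assume $s_1\ge\dots\ge s_N$ and $u_{ii}\ge0$.

By (F1), $\sum_i(s_i^2-\lambda_i)^2\le D(\theta)$. With Eq. (5), this gives $\sum_{i,j}u_{ij}^2(\lambda_i-\lambda_j)^2\le4D(\theta)$. By Lemma A.2, $\mathcal E(\theta)\ge c\sum_ih_i(u_i,m_i,s_i)$, where

$$h_i(v,m,s)=m^2+(s-\sigma_i)^2+\sum_jv_j^2(\lambda_i-\lambda_j)^2 .$$

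Drop the orthogonality between different $u_i$ and apply Lemma A.3. Since $\xi$ is centered,

$$M(\beta)\le\sum_i\mathbb E\sup_{\alpha:\ \|v\|=1,\ v_i\ge0}\big[\xi^\top\big(\alpha-(e_i,0,\sigma_i)\big)-c\beta h_i(\alpha)\big].$$

Fix $i$ and $\rho>0$. Put $w_j=\rho+\beta(\lambda_i-\lambda_j)^2$ for $j\ne i$, and $w_i=\min_{j\ne i}w_j$. Because $(1-v_i)^2\le\sum_{j\ne i}v_j^2\le1$,

$$\beta h_i(\alpha)\ge\beta m^2+\beta(s-\sigma_i)^2+\tfrac12\sum_jw_j(v-e_i)_j^2-\rho .$$

Now use $xy-wy^2\le x^2/(4w)$ in each coordinate. The $i$th expectation is $\lesssim\rho+n^{-1}\sum_j1/w_j+1/(n\beta)$. Finally, $1/w_i\le\sum_{j\ne i}1/w_j$. ∎

**Lemma A.5.** *We have $\mathbb E\|\mu_{\tilde\theta}\|^2\lesssim N^2/n$ and $\mathbb E D(\tilde\theta)\lesssim N^2/n+N(\lambda_1-\lambda_N)^2$.*

*Proof.* Let $(u,m,s)$ be one of the triples of $\tilde\theta$. Put $d=u^\top\Sigma u$ and $F(x)=\ell(s,x-m)-\ell(\sqrt d,x)$. Optimality gives $P_nF(u^\top z)\le0$. The first two terms of Eq. (6) give $PF(u^\top z)\gtrsim m^2+(s-\sqrt d)^2$.

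Both derivatives in Eq. (1) have total variation at most 2 as functions of $x$. Hence $F$ has total variation at most $2(|m|+|s-\sqrt d|)$. Integration by parts yields

$$m^2+(s-\sqrt d)^2\lesssim(P-P_n)F(u^\top z)\le2\chi\,(|m|+|s-\sqrt d|).$$

Thus $m^2+(s^2-d)^2\lesssim\chi^2$. Both claims follow from Eq. (5) and (F6). ∎

### A.4 Gain from Rotating the Axes

**Lemma A.6.** *Take disjoint index sets $J$ of sizes $k_J\ge2$, and put $r_J=\max_{i,j\in J}|\lambda_i-\lambda_j|$. Then*

$$M(1)\gtrsim\sum_J\frac{k_J^2/n}{\sqrt{k_J/n}+r_J^2}.$$

*Proof.* We compare $\theta_0$ with $(U,0,\sigma)$, where $U$ is a data-dependent block-diagonal rotation. The change in training loss is additive over blocks. It suffices to treat one block, which we identify with $\mathbb R^k$, where $2\le k\le n$.

**Step 1: the rotation.** Put $f_i(v)=(P_n-P)\ell(\sigma_i,v^\top z)$. Write $z^{(i)}$ for the coordinates of $z$, and let $y$ have coordinates $y^{(i)}=2\Phi(z^{(i)}/\sigma_i)-1$. Define

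$$G=(P_n-P)zy^\top,\qquad A=\tfrac12(G^\top-G),\qquad H=\max_i\sup_{\|v\|\le1}\|\nabla^2f_i(v)\|_{\rm op}.$$

The $i$th column of $G$ is $\nabla f_i(e_i)$, and $\langle G,A\rangle=-\|A\|_F^2$.

For $\eta>0$, the matrix $V=e^{\eta A}$ is orthogonal and $\|V-I\|_F\le\eta\|A\|_F$. Moreover, $V-I-\eta A=\int_0^\eta(\eta-x)A^2e^{xA}\,dx$ has nuclear norm at most $\eta^2\|A\|_F^2/2$. Taylor's formula gives

$$\sum_i[f_i(Ve_i)-f_i(e_i)]\le\langle G,V-I\rangle+\tfrac H2\|V-I\|_F^2\le\Big(-\eta+\eta^2\,\frac{\|G\|_{\rm op}+H}2\Big)\|A\|_F^2 .$$

By Lemma A.2 and Eq. (5), the expected score increases by at most $Cr^2\|V-I\|_F^2$. Put $\Lambda=Cr^2+\|G\|_{\rm op}+H$ and choose $\eta=1/(2\Lambda)$. The training loss then decreases by at least $\|A\|_F^2/(4\Lambda)$. By Cauchy–Schwarz, the expected decrease is at least

$$\frac{(\mathbb E\|A\|_F)^2}{4\,\mathbb E\Lambda}. \tag{8}$$

**Step 2: the numerator.** The $y^{(i)}$ are independent and uniform on $[-1,1]$, and Gaussian integration by parts gives $\mathbb Ez^{(i)}y^{(i)}=\sigma_i/\sqrt\pi$. For $i\ne j$, the entry $2A_{ij}$ is an average of $n$ independent copies of $z^{(j)}y^{(i)}-z^{(i)}y^{(j)}$. This variable is centered, has bounded fourth moment, and has variance

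$$\frac{\sigma_i^2+\sigma_j^2}3-\frac{2\sigma_i\sigma_j}\pi\ \ge\ \frac2\kappa\Big(\frac13-\frac1\pi\Big)>0 .$$

The variance stays positive even when $\sigma_i=\sigma_j$. For a loss quadratic in $x$, such as the log-score, it would vanish there.

Hölder's inequality gives $\mathbb E|A_{ij}|\ge(\mathbb EA_{ij}^2)^{3/2}/(\mathbb EA_{ij}^4)^{1/2}\gtrsim n^{-1/2}$. By Jensen's inequality,

$$\mathbb E\|A\|_F\ge\Big(\sum_{i\ne j}(\mathbb E|A_{ij}|)^2\Big)^{1/2}\gtrsim k/\sqrt n .$$

**Step 3: a maximal inequality.** Let $Y_1,\dots,Y_L$ be functions of the sample, with $L\le81^k$. Suppose that replacing $z_t$ by $z_t'$ changes $Y_l$ by at most $Q_l(z_t)+Q_l(z_t')$, where $Q_l\ge0$ and $Pe^{cQ_l}\le2$.

The $t$th Doob martingale difference of $Y_l$ is at most $Q_l(z_t)+PQ_l$ in absolute value. Since $e^x\le1+x+x^2e^{|x|}$, its conditional moment generating function is at most $e^{C\tau^2}$ for $0\le\tau\le c/2$. Hence

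$$\mathbb E\max_l(Y_l-\mathbb EY_l)\le\frac{\log L}\tau+Cn\tau\lesssim\sqrt{nk}, \tag{9}$$

where we take $\tau=(c/2)\sqrt{k/n}$.

**Step 4: the denominator.** For unit vectors $a,b$, the variables $a^\top z$ and $b^\top y$ are sub-Gaussian with constants depending only on $\kappa$. So Eq. (9) applies to the centered variables $n\,a^\top Gb$, with $Q=|a^\top z||b^\top y|$. By (F5), $\mathbb E\|G\|_{\rm op}\lesssim\sqrt{k/n}$.

Next, $\nabla^2f_i(v)=2\sigma_i^{-1}(P_n-P)\varphi(v^\top z/\sigma_i)zz^\top$. By (F5), $nH\lesssim\max_aY_a$, where

$$Y_a=\sup_{\|v\|\le\sqrt\kappa}\big|n(P_n-P)\,\varphi(v^\top z)(a^\top z)^2\big| .$$

Write $\varphi=\varphi(0)+(\varphi-\varphi(0))$ and symmetrize the second part. With $c_t=(a^\top z_t)^2$, apply (F3) conditionally on the data to $\phi_t(x)=c_t[\varphi(x/c_t)-\varphi(0)]$ and $x_t=c_tv^\top z_t$. This gives

$$\mathbb EY_a\lesssim\sqrt n+\mathbb E\Big\|\sum_t\epsilon_t(a^\top z_t)^2z_t\Big\|\le\sqrt n+\sqrt{n\,P[(a^\top z)^4\|z\|^2]}\lesssim\sqrt{nk}.$$

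Eq. (9), with $Q=(a^\top z)^2$, now gives $\mathbb EH\lesssim\sqrt{k/n}$. Therefore $\mathbb E\Lambda\lesssim r^2+\sqrt{k/n}$, and Eq. (8) proves the lemma. ∎

### A.5 Proof of Theorem A.1

The statement about the mean follows from Lemma A.5. By Lemma A.2, it remains to bound $\tilde R=\mathbb E\,\mathcal E(\tilde\theta)/N$. We first record three estimates.

**Upper estimate.** Taking $\rho=\sqrt{N/n}$ shows that $\psi_i(\beta)\le2\sqrt{N/n}$ for every spectrum. Now suppose that $|\lambda_i-\lambda_j|\ge\gamma_i|i-j|$ for all $j$. The sum in the definition of $\psi_i$ is then at most both $\pi/(\gamma_i\sqrt{\beta\rho})$ and $\pi^2/(3\beta\gamma_i^2)$. Optimizing over $\rho$ gives

$$\psi_i(\beta)\lesssim\min\{(n\gamma_i)^{-2/3}\beta^{-1/3},\ (n\gamma_i^2\beta)^{-1}\}. \tag{10}$$

**Lower estimate.** Suppose that $\lambda_1-\lambda_N\le N\gamma$. For $2\le k\le N$, form $\lfloor N/k\rfloor\ge N/(2k)$ disjoint blocks of $k$ consecutive indices. Their spreads $r_J$ sum to at most $N\gamma$, so at least half of them have $r_J\le4k\gamma$. Lemma A.6 gives

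$$M(1)\gtrsim N\,\frac{k/n}{\sqrt{k/n}+k^2\gamma^2}.$$

The two terms in the denominator are equal at $k_*=(n\gamma^4)^{-1/3}$. Choose $k=N$ if $k_*\ge N$, $k=\lceil k_*\rceil$ if $1<k_*<N$, and $k=2$ if $k_*\le1$. The three cases give, in order, the three terms in

$$M(1)\gtrsim N\min\{\sqrt{N/n},\ (n\gamma)^{-2/3},\ (n\gamma^2)^{-1}\}. \tag{11}$$

**Combining them.** Let $0<q\le p$. Suppose that $M(1)\gtrsim Nq$ and that $M(\beta)\lesssim Np\beta^{-1/3}$ for all $\beta\ge1/2$. For $\beta=\beta_0(p/q)^3$ with a large constant $\beta_0$, we have $M(\beta)\le M(1)/2$. Eq. (7) then gives

$$q^4/p^3\lesssim\tilde R\lesssim p. \tag{12}$$

**Part (b).** Put $\gamma=\delta/N$, $p=\min\{(n\gamma)^{-2/3},(n\gamma^2)^{-1}\}$ and $q=\min\{\sqrt{N/n},p\}$. Since $\gamma\le\kappa$, we have $1/n\lesssim p$. Lemma A.4, Eq. (10) with $\gamma_i=\gamma/K$, and Eq. (11) verify the hypotheses of Eq. (12).

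If $q=p$, then $\tilde R\gtrsim p$. Otherwise $\tilde R\gtrsim q^4/p^3\ge(N/n)^2(n\gamma)^2=\delta^2$. Conversely, Eq. (12) gives $\tilde R\lesssim p$, and Lemma A.5 gives $\tilde R\lesssim N/n+\delta^2\le2\delta^2$. Hence $\tilde R\asymp\min\{\delta^2,p\}$, which is Eq. (3).

**Part (a).** The upper bound follows from Eq. (7), Lemma A.4 and $\psi_i\le2\sqrt{N/n}$. For the lower bound, apply (b) with $K=1$ to eigenvalues equally spaced from $1$ to $1+\delta$, where $\delta=(N/n)^{1/4}$.

**Part (c).** The eigenvalues are $\lambda_i=1+2\varrho\cos\frac{i\pi}{N+1}$. Thus

$$|\lambda_i-\lambda_j|=4\varrho\sin\frac{(i+j)\pi}{2(N+1)}\sin\frac{|i-j|\pi}{2(N+1)}\ge\gamma_i|i-j|,\qquad\gamma_i=\frac{4\varrho\min\{i,N+1-i\}}{(N+1)^2}.$$

Since $\sum_i\gamma_i^{-2/3}\lesssim N^{5/3}$, Lemma A.4 and Eq. (10) give $M(\beta)\lesssim N(N/n)^{2/3}\beta^{-1/3}$ for $\beta\ge1/2$. Eq. (11) with $\gamma=2/N$ gives $M(1)\gtrsim N(N/n)^{2/3}$ when $N\le n\le N^4$. Apply Eq. (12) with $p=q=(N/n)^{2/3}$.

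**Part (d).** Put $\Gamma=\sum_i\Delta_i^{-2}$. By convexity,

$$(\lambda_i-\lambda_{i+l})^{-2}\le l^{-3}\sum_{j=i}^{i+l-1}\Delta_j^{-2}.$$

The case $i=1$, $l=N-1$ gives $\Gamma\ge(N-1)^3/\kappa^2$. Summing over $i$ and $l$ gives $\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}\le\pi^2\Gamma/3$. Letting $\rho\to0$ in Lemma A.4, we obtain $M(\beta)\lesssim\Gamma/(n\beta)$.

For the lower bound, apply Lemma A.6 to the pairs $\{i,i+1\}$ with $i$ odd, or with $i$ even. One of these two families carries at least half of $\Gamma$. Since $\Delta_i^2\ge n^{-1/2}$, we get $M(1)\gtrsim\Gamma/n$. Apply Eq. (12) with $p=q=\Gamma/(nN)$. ∎

**Remark A.7.** Lemma A.6 uses only forecasts of the form $(U,0,\sigma)$, and shrinking $\Theta$ can only decrease $M(\beta)$. All the lower bounds therefore hold for minimization over any compact subset of $\Theta$ that contains these forecasts. In particular, they hold when the true mean and eigenvalues are supplied, and they hold over the parameter set of Theorem B.1.

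## B Properties of the ZCA Variant

**Theorem B.1.** *The score in Eq. (4) is strictly proper for nondegenerate Gaussian distributions. Let $(\hat\mu,\hat\Sigma)$ minimize its sample average over $\|\mu'\|\le\kappa$ and $\Sigma'\in\mathcal C_\kappa$. If the true parameters lie in this set, then*

$$\frac1N\,\mathbb E\big[\|\hat\mu-\mu\|^2+\|\hat\Sigma-\Sigma\|_F^2\big]\lesssim\frac Nn .$$

*Proof.* Translate so that $\mu=0$. Put $W=\Sigma'^{-1/2}$ and $\bar s=(\det\Sigma')^{1/(2N)}$. The whitened error $x=W(z-\mu')$ has law $\mathcal N(\nu,\Omega)$, where $\nu=-W\mu'$ and $\Omega=W\Sigma W$.

The sum in Eq. (4) is the MVG-CRPS at $x$ of the forecast $\mathcal N(0,I)$, taken along the coordinate axes. Lemma A.2 gives

$$P\mathcal Z_{\mu',\Sigma'}\ge\bar s\,\pi^{-1/2}\operatorname{tr}\Omega^{1/2}+c\,\bar s\,\big(\|\nu\|^2+\|\Omega-I\|_F^2\big),$$

where $c>0$ depends only on bounds for $\|\nu\|$ and for the spectrum of $\Omega$. By the arithmetic–geometric mean inequality,

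$$\bar s\operatorname{tr}\Omega^{1/2}\ge N\bar s\,(\det\Omega)^{1/(2N)}=N(\det\Sigma)^{1/(2N)}=\sqrt\pi\,P\mathcal Z_{0,\Sigma}.$$

Since $\nu=0$ and $\Omega=I$ hold together only at the true parameters, the score is strictly proper.

On the stated parameter set, $\Omega\in\mathcal C_{\kappa^2}$ and $\|\nu\|\le2\kappa^{3/2}$. Also $\Omega-I=W(\Sigma-\Sigma')W$. The excess score is therefore $\gtrsim D'=\|\mu'\|^2+\|\Sigma'-\Sigma\|_F^2$, uniformly on this set.

By homogeneity of $\ell$, we have $\mathcal Z_{\mu',\Sigma'}=\sum_i\ell_{\alpha_i}$ with $\alpha_i=(\bar sWe_i,\ \bar s\,e_i^\top W\mu',\ \bar s)$. Mark values at the true parameters by a superscript $0$. By (F1) and Cauchy–Schwarz,

$$|\bar s-\bar s^0|\lesssim N^{-1}|\log\det\Sigma'-\log\det\Sigma|\lesssim N^{-1/2}\|\Sigma'-\Sigma\|_F .$$

If $(\lambda_i',u_i')$ are the eigenpairs of $\Sigma'$, then

$$\|W-W^0\|_F^2=\sum_{i,j}u_{ij}'^{\,2}\big(\lambda_i'^{-1/2}-\lambda_j^{-1/2}\big)^2\lesssim\|\Sigma'-\Sigma\|_F^2 .$$

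As $\|W\|_F^2\le\kappa N$, these bounds give $\sum_i\|\alpha_i-\alpha_i^0\|^2\lesssim D'$.

The upper bound in Eq. (7) uses no property specific to MVG-CRPS. Combining it with Lemma A.3, we bound the expected excess score of $(\hat\mu,\hat\Sigma)$ by

$$2\sum_{i=1}^N\mathbb E\sup_\alpha\big[\xi^\top(\alpha-\alpha_i^0)-c\|\alpha-\alpha_i^0\|^2\big]\lesssim N\,\mathbb E\|\xi\|^2\lesssim\frac{N^2}n .$$

Since the excess score is $\gtrsim D'$, the theorem follows. ∎
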